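# Hierarchical Models and the Price of Choosing the Number of Hidden Units

Claude

*Autonomous unpublished manuscript*

## Abstract

The network information criterion rests on the idea that the $1/\sqrt t$ fluctuation of the training loss cancels between a network and its submodel. We measure this cancellation by the worst-case regret of choosing between $k$ and $K>k$ hidden units from $t$ examples. The networks have one hidden layer, a linear output and bounded weights, and are trained to a near-global minimum of the squared error. For Lipschitz units and sub-exponential outputs, a penalized training loss has regret $O((\log t/t)^{2/3})$. For rectified units, one uniform input and $K\ge5$, the best possible regret has exact order $(\log t/t)^{2/3}$ if $K=k+1$ and $(\log t/t)^{4/5}$ if $K=k+2$. It is $O(\log t/t)$ if $K\ge k+3$. For tanh units with $k+K$ inputs and a worst-case input distribution, no criterion improves on the order $t^{-2/3}$, for any $1\le k<K$.

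## 1 INTRODUCTION

A selection criterion must decide from $t$ examples which of two trained networks will predict better. The network information criterion (NIC) of Murata et al. [1993, 1994] adds a complexity term of order $1/t$ to the training loss, without assuming that the model is faithful. The training loss also contains a random term of order $1/\sqrt t$. Murata et al. argued that two networks share this term when one is a submodel of the other, and they restricted NIC to such hierarchical families. If the cancellation were complete, a wrong choice would cost only about $1/t$.

Earlier work describes two extremes. Choosing between unrelated predictors costs order $1/\sqrt t$ in the worst case (see Lee et al. [1998], Juditsky et al. [2008]). For models ordered by inclusion, faster rates are known under convexity or a margin condition (see Bartlett [2008], Arlot and Bartlett [2011]). Unfaithful networks satisfy no such condition uniformly, so these results leave the cost anywhere between about $1/t$ and $1/\sqrt t$.

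This paper shows that the hierarchy of hidden units has rates of its own. With $\rho=(\log t)/t$, the worst-case regret in the setting of Section 2 obeys the following bounds, up to constants.

| Units | Inputs | Widths | Attainable | Lower bound for every criterion |
|---|---|---|---|---|
| rectified | one, uniform | $K=k+1\ge5$ | $\rho^{2/3}$ | $\rho^{2/3}$ |
| rectified | one, uniform | $K=k+2\ge5$ | $\rho^{4/5}$ | $\rho^{4/5}$ |
| rectified | one, uniform | $K\ge k+3$ | $\rho$ | none claimed |
| tanh | $k+K$, worst-case law | $K>k\ge1$ | $\rho^{2/3}$ | $t^{-2/3}$ |

## 2 STATEMENT OF THE PROBLEM

The sample consists of $t$ independent copies of $(x,y)$. The input $x\in[-1,1]^n$ has distribution $r$, and the output satisfies

$$\mathrm E[e^{|y|}\mid x]\le10. \tag{1}$$

All lower bounds use $y=m(x)+\eta$, where $|m|\le1$ and $\eta$ is independent standard normal noise. Such outputs satisfy (1), and we call $m$ the *teacher*.

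Fix a Lipschitz function $\sigma$ and a number $B\ge2$. The model $M_k$ consists of the networks

$$u(x)=\sum_{j=1}^k a_j\,\sigma(w_j\cdot x+b_j)$$

with all parameters in $[-B,B]$. The *rectified case* means that $\sigma(z)=z_+=\max(z,0)$, $n=1$ and $r$ is uniform. The predictive and training losses are

$$L(u)=\mathrm E(y-u(x))^2,\qquad \hat L(u)=\frac1t\sum_{j=1}^t(y_j-u(x_j))^2 .$$

Norms and inner products are those of $L^2(r)$. We fix $1\le k<K$ and take $t$ large. Positive constants $c,C$ depend only on $\sigma,n,K,B$ and may change from line to line.

**Definition 1 (Criterion and Regret)** *The trained networks $\hat f\in M_k$ and $\hat g\in M_K$ come from any procedure, possibly randomized, that minimizes $\hat L$ in each model to within $\rho$. A criterion is any rule, possibly randomized, that sees the sample and both networks and returns $\hat u\in\{\hat f,\hat g\}$. Its regrets are*

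$$R=\mathrm EL(\hat u)-\min\{\mathrm EL(\hat f),\mathrm EL(\hat g)\},\qquad R^+=\mathrm E\big[L(\hat u)-\min\{L(\hat f),L(\hat g)\}\big].$$

Since $R\le R^+$, we prove upper bounds for $R^+$ and lower bounds for $R$. Put

$$\Delta=L(\hat f)-L(\hat g),\qquad \hat\Delta=\hat L(\hat f)-\hat L(\hat g).$$

Then $|\Delta|\le C$ and $\hat\Delta\ge-\rho$. If $\mathcal G$ is the event that $\hat g$ is chosen,

$$R=\max\{\mathrm E[-\Delta;\mathcal G],\ \mathrm E[\Delta;\mathcal G^c]\}. \tag{2}$$

The following standard lemma says that nearby networks share most of their fluctuation.

**Lemma 1** *On an event $\Omega$ of probability at least $1-1/t$, all $u,v\in M_K$ satisfy*

$$|L(u)-L(v)-\hat L(u)+\hat L(v)|\le C(\sqrt\rho\,\|u-v\|+\rho).$$

*Proof.* The difference of pointwise losses is $(v-u)(2y-u-v)$. By (1), its $q$-th absolute moment is at most $q!\,C^q\|u-v\|^2$ for $q\ge2$. Apply Bernstein's inequality and a union bound to all pairs from a $1/t$-net of $M_K$ in the supremum norm, which can be taken to have at most $t^C$ elements. Passing to the net changes each loss by at most $C/t$, provided that $t^{-1}\sum|y_j|\le4$. This fails with probability at most $(10e^{-4})^t$. ∎

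## 3 CANCELLATION BETWEEN TWO NETWORKS

If $\hat\Delta$ is small, adding $K-k$ units to $\hat f$ cannot improve it much. We use this to show that $\hat g$ is close to $\hat f$. The first step of the argument is the greedy step of Jones [1992] and Barron [1993].

**Lemma 2** *Let $0\le\gamma\le1$ and $\alpha=(2-\gamma)/(3-2\gamma)$. Suppose that every $w=g-f$, with $f\in M_k$ and $g\in M_K$, is a sum of at most $C$ functions $\psi$ satisfying $c\psi\in M_{K-k}$ and $\|\psi\|\le C\|w\|^\gamma$. Then on $\Omega$*

$$|\Delta-\hat\Delta|\le\tfrac12|\hat\Delta|+C\rho^\alpha. \tag{3}$$

*Proof.* Put $z=|\hat\Delta|+\rho$, $d=\|\hat g-\hat f\|$ and $\xi(x)=\mathrm E[y|x]-\hat f(x)$. Let $\psi$ be one of the summands of $\hat g-\hat f$. For $|a|\le c$ we have $\hat f+a\psi\in M_K$, so $\hat L(\hat f)-\hat L(\hat f+a\psi)\le z$. Lemma 1 gives

$$2a\langle\xi,\psi\rangle\le2a^2\|\psi\|^2+Cz .$$

Taking $|a|=\min(c,\sqrt z/\|\psi\|)$ yields $|\langle\xi,\psi\rangle|\le C(\sqrt z\|\psi\|+z)$. Lemma 1 also gives

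$$2\langle\xi,\hat g-\hat f\rangle-d^2=\Delta\ge-z-C(\sqrt\rho\,d+\rho).$$

Hence $d^2\le C(\sqrt z\,d^\gamma+z)$. As $d$ is bounded, it follows that $d\le Cz^{1/(4-2\gamma)}$. By Lemma 1 and Young's inequality,

$$|\Delta-\hat\Delta|\le C\sqrt\rho\,z^{1/(4-2\gamma)}+C\rho\le z/2+C\rho^\alpha .\qquad∎$$

**Theorem 1** *For every Lipschitz $\sigma$ and every distribution satisfying (1), inequality (3) holds on $\Omega$ with $\alpha=2/3$. In the rectified case it holds with $\alpha=4/5$ if $K=k+2$, and with $\alpha=1$ if $K\ge k+3$. In each case, for any statistic $\Pi$, the criterion that chooses $\hat g$ exactly when $\hat\Delta>\Pi$ satisfies*

$$R^+\le C\rho^\alpha+\tfrac32\,\mathrm E\,\Pi_+ . \tag{4}$$

*Proof.* Splitting $w$ into its $k+K$ units gives the hypothesis of Lemma 2 with $\gamma=0$.

In the rectified case, $w$ is bounded, $C$-Lipschitz, and linear between nodes $-1=x_0<\dots<x_J=1$, where $J\le2K$. It is the sum of a constant and one ramp for each piece,

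$$\text{slope}\times\big[(x-x_i)_+-(x-x_{i+1})_+\big].$$

Each summand uses at most two units and is bounded by $2\sup|w|$. Since $|w|\ge\frac12\sup|w|$ on an interval of length $c\sup|w|$, we have $\sup|w|\le C\|w\|^{2/3}$. This gives $\gamma=2/3$ when $K=k+2$.

When $K\ge k+3$, we remove the nodes one at a time. Put $s_i=x_{i+1}-x_{i-1}$ at interior nodes, $s_0=2(x_1-x_0)$, $s_J=2(x_J-x_{J-1})$ and $s=\min s_i$. Each $x_i$ is an end of a linear piece of length at least $s_i/2$, so $s\sup w^2\le C\|w\|^2$. For $J\ge2$, define $\bar w$ as follows.

- If the minimum $s$ occurs at an interior node, replace the two adjacent pieces by their chord.
- If it occurs at an end node, the end piece is no longer than its neighbor. Replace it by the linear continuation of that neighbor.

The function $\psi=w-\bar w$ uses at most three units, with bounded coefficients. Its support has length at most $s$, and $|\psi|\le4\sup|w|$. Thus $\|\psi\|\le C\|w\|$. The remainder $\bar w$ has one node fewer and no larger Lipschitz constant. After at most $2K$ steps we reach an affine function of norm at most $C\|w\|$, which uses two units. This gives $\gamma=1$.

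Finally, (3) and $\hat\Delta\ge-\rho$ imply $\Delta\ge-C\rho^\alpha$. If $\hat f$ is chosen, (3) also gives $\Delta\le\frac32\Pi_++C\rho^\alpha$. The complement of $\Omega$ contributes at most $C/t$, and (4) follows. ∎

## 4 LOWER BOUNDS FOR RECTIFIED UNITS

We construct losses with several almost equally deep minima, some of which are available only to the wider model.

**Definition 2 (Wells)** *Let $|m|\le1/2$. Let $V\subset W$ be finite sets with $V\subset M_k$ and $W\subset M_K$, whose elements all have the same distance from $m$. They are wells, with slacks $S(v)\ge0$, if for every $u\in M_K$ some $v\in W$ satisfies*

$$\|m-u\|^2-\|m-v\|^2\ge c\|u-v\|^2-S(v), \tag{5}$$

*and $v$ can be taken in $V$ whenever $u\in M_k$. We write $v(u)$ for the first such $v$ in a fixed list of $W$ that begins with $V$.*

**Lemma 3** *Let the teacher be $m'$. On $\Omega$, each $u\in\{\hat f,\hat g\}$ and its well $v=v(u)$ satisfy*

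$$|L(u)-L(v)|+|\hat L(u)-\hat L(v)|\le C\big(S(v)+\|m'-m\|^2+\rho\big).$$

*Proof.* Put $d=\|u-v\|$. We have $\hat L(u)\le\hat L(v)+\rho$, so (5) and Lemma 1 give

$$cd^2-S(v)-2\|m'-m\|d\le L(u)-L(v)\le C(\sqrt\rho\,d+\rho).$$

Thus $d^2\le C(S(v)+\|m'-m\|^2+\rho)$. Substitute this back, and apply Lemma 1 once more for $\hat L$. ∎

Now consider the rectified case with $K\ge5$ and $\nu=K-k\in\{1,2\}$. A *knot* is a point where the slope changes, and each unit supplies at most one. For $q=2,3,4$ let

$$\chi_q(z)=\sum_{i=0}^q(-1)^i\binom qi(z-i)_+ .$$

This function is supported on $[0,q]$ and has $q+1$ knots. Moreover, $\chi_3$ is orthogonal to constants and $\chi_4$ to all affine functions. A *$q$-bump* at $x_0$ is the function

$$\frac{h\,\chi_q((x-x_0)/h)}{3\|\chi_q\|_{L^2(\mathbf R)}} .$$

The integrals of $\chi_q^2$ are $2/3$, $1$ and $8/3$. A bump therefore has output weights below $2$, slopes at most $2/3$, height at most $h$ and squared norm $D=h^3/18$.

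Divide $(0,1)$ into five equal intervals $I_{-4},\dots,I_{-1},I_*$. Divide the middle half of $I_*$ into $N$ equal intervals $I_1,\dots,I_N$. At the midpoint of each $I_i$ place a bump $e_i$:

- For $i<0$, use $(4-\nu)$-bumps with signs $+,-,-,+$. Their sum is orthogonal to all affine functions.
- For $i>0$, use $4$-bumps.

Finally put

$$p(x)=\frac1{4K}\sum_{i=1}^{K-5}(-x-i/K)_+,\qquad m=p+\sum_ie_i,\qquad v_i=p+e_i .$$

**Lemma 4** *If $Nh$ is small enough, then $V=\{v_i:i<0\}$ and $W=\{v_i\}$ are wells. The slack is $Ch^{8-2\nu}$ for $i<0$ and zero for $i>0$.*

*Proof.* We use three elementary facts about a network $u$ on an interval $I$ of length $l$. Write $\|u\|_I$ for the norm of its restriction.

(a) If $u$ has at most one knot in $I$, its slope on the middle half is at most $Cl^{-3/2}\|u\|_I$ in absolute value. Indeed, each piece meeting the middle half has length at least $l/4$.

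(b) If $u$ has at most two knots in $I$, then $|u|\le Cl^{-1/2}\|u\|_I$ on the middle half. Indeed, a piece meeting it either has length at least $l/8$ or lies between two such pieces.

(c) If $u$ has fewer knots in $I_i$ than $e_i$ has, then $\|e_i-u\|^2_{I_i}\ge cD$. Indeed, $u$ is affine on an interval of length $h$ centered at some knot of $e_i$.

Let $Y$ be the left side of (5), which is the same for all wells. For each $i$,

$$Y=\|u-v_i\|^2-2\sum_{j\ne i}\langle e_j,u\rangle. \tag{6}$$

For $j>0$, the term $\langle e_j,u\rangle$ vanishes unless $I_j$ contains a knot of $u$. So at most $K+4$ terms are nonzero, and each is bounded by $\sqrt D\|u-v_i\|$. Hence $Y\ge\frac12\|u-v_i\|^2-CD$. In particular, if $Y\ge cD$, then (5) holds for every well with no slack.

If $u$ has fewer than $K-5$ knots in $(-1,0)$, the argument of (c) applied to $p$ gives $\|u-v_i\|\ge c$, and so $Y\ge cD$. We may therefore assume that $u$ has at most five knots in $(0,1)$, and at most $5-\nu$ if $u\in M_k$.

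*Case 1: some $I_i$ with $i>0$ contains five knots.* Then $u\notin M_k$, and $u$ is affine on $(0,4/5)$ and on every other $I_j$. The sum in (6) vanishes, so $Y=\|u-v_i\|^2$.

*Case 2: some $I_i$ with $i<0$ contains at least $5-\nu$ knots.* Each of the other four intervals of length $1/5$ contains at most $\nu$ knots. For $\nu=1$, apply (a) to these intervals and use that all bumps have mean zero. For $\nu=2$, apply (b). In both cases $|\langle e_j,u\rangle|\le Ch^{4-\nu}\|u-v_i\|$ for $j\ne i$. Thus $Y\ge\frac12\|u-v_i\|^2-Ch^{8-2\nu}$.

*Case 3: neither occurs.* Put

$$\Gamma_j=D-\|e_j-u\|_{I_j}^2=2\langle e_j,u\rangle-\|u\|_{I_j}^2,$$

so that $Y\ge D-\sum_j\Gamma_j$. At most $K+4$ of the $\Gamma_j$ are positive, and all are at most $(1-c)D$ by (c). At most one $I_j$ contains three or more knots. For the others, (b) gives $\Gamma_j\le CNh^4$. Therefore $Y\ge cD-CNh^4\ge cD/2$. ∎

The wider network thus picks one of $N$ bumps, and a criterion must judge whether that bump won by merit or by noise. We make this impossible with a sparse mixture and a truncated second moment, a device from signal detection (see Ingster [1997], Donoho and Jin [2004]).

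**Theorem 2** *In the rectified case let $K\ge5$. Put $\alpha=2/3$ if $K=k+1$ and $\alpha=4/5$ if $K=k+2$. For all large $t$, every training procedure and criterion of Definition 1 have $R\ge c\rho^\alpha$ for some 1-Lipschitz teacher.*

*Proof.* **The teachers.** Let $\phi$ and $\Psi$ be the standard normal density and upper tail. Put $N=\lfloor t^{1/20}\rfloor$ and define $\tau$ by $\Psi(\tau)=1/N$. Then $\tau^2\asymp\log t$ and $\phi(\tau)/\tau\sim1/N$. For a small constant $\beta$ put

$$h=\beta\rho^{1/(13-4\nu)},\qquad \mu=\tfrac34\tau,\qquad \delta=\frac{\mu}{\sqrt{tD}},\qquad s=2\delta D .$$

Then $Nh\to0$, $\delta\to0$ and $s\asymp\beta^{3/2}\rho^\alpha$. The slack in Lemma 4 is at most $C\beta s$.

Let $\kappa\in(0,1/4]$ be a constant chosen below. For $\omega\in\{0,1\}^N$ consider the 1-Lipschitz teacher

$$m_\omega=m+\kappa\delta\sum_{i<0}e_i+\delta\sum_{i>0}\omega_ie_i .$$

It satisfies $\|m_\omega-m\|^2\le(N+4)\mu^2/t\le t^{-9/10}$. The gain $L(p)-L(v_i)$ equals $D+\kappa s$ for $i<0$ and $D+\omega_is$ for $i>0$. Define $T=\omega_i-\kappa$ if $v(\hat g)=v_i$ with $i>0$, and $T=0$ otherwise. By Lemma 3, uniformly in $\omega$,

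$$\mathrm E|\Delta-sT|\le(C\beta+o(1))s. \tag{7}$$

**The choice made by training.** Put

$$D_i=\frac1t\sum_je_i(x_j)^2,\qquad X_i=\frac1{\sqrt{tD_i}}\sum_j(y_j-m(x_j))e_i(x_j).$$

Then

$$\hat L(p)-\hat L(v_i)=D_i+2\sqrt{D_i/t}\;X_i. \tag{8}$$

Call the inputs *typical* if $|D_i-D|\le t^{-1/20}\sqrt{D/t}$ for all $i$. Since $\mathrm{Var}\,D_i\le h^2D/t$, they are atypical with probability at most $(N+4)h^2t^{1/10}=o(1)$.

Given typical inputs, the $X_i$ are independent normal variables of variance one. Their means are $\kappa\mu_i$ for $i<0$ and $\omega_i\mu_i$ for $i>0$, where $\mu_i=\mu\sqrt{D_i/D}=\mu+o(1/\tau)$.

For $i>0$, let $\mathcal A_i$ be the event that the inputs are typical and

$$\tau+\frac1\tau\le X_i\le\tau+\frac2\tau,\qquad X_j\le\tau\ \ (j>0,\ j\ne i),\qquad X_j\le\frac\tau2\ \ (j<0).$$

These events are disjoint, and we call their union $\mathcal A$. On $\mathcal A_i$, (8) shows that $\hat L(v_j)-\hat L(v_i)$ is at least $s/2$ for $j<0$. For the other $j>0$ it is at least $\sqrt{D/t}/\tau$, which is of larger order than $t^{-9/10}$, and these wells have no slack. Since $\hat L(\hat g)\le\hat L(v_i)+\rho$, Lemma 3 forces

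$$v(\hat g)=v_i\quad\text{on }\mathcal A_i\cap\Omega, \tag{9}$$

provided that $\beta$ is small.

**Two hypotheses.** Let $P_0$ be the law for $\omega=0$. Let $P_1$ be the law when the $\omega_i$ are independent and equal to one with probability $\lambda=e^{-15\tau^2/32}$. This value is chosen so that

$$\lambda\phi(\tau/4)=\lambda^2e^{\mu^2}\phi(\tau/2)=\phi(\tau).$$

Given typical inputs, the first equality of values and the bound $\Psi(z)\le\phi(z)/z$ yield, for $i>0$,

$$P_1(X_i>\tau)\le\frac CN,\qquad P_1\Big(\omega_i=1,\ \tau+\frac1\tau\le X_i\le\tau+\frac2\tau\Big)\ge\frac cN .$$

The four conditions with $j<0$ hold with probability $1-o(1)$. By independence there is an absolute constant $c_1\in(0,1]$ such that

$$\sum_{i>0}P_1(\mathcal A_i,\ \omega_i=1)\ge c_1. \tag{10}$$

The likelihood ratio of the sample is

$$\Lambda=\prod_{i>0}\big(1-\lambda+\lambda e^{\mu_iX_i-\mu_i^2/2}\big).$$

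Under $P_0$ and given typical inputs, the second moment of the $i$-th factor on $\{X_i\le\tau+2/\tau\}$ is at most

$$1+\lambda^2e^{\mu_i^2}\,\Psi(2\mu_i-\tau-2/\tau)\le1+C\phi(\tau)/\tau\le1+C/N .$$

Hence $\mathrm E_0[\Lambda^2;\mathcal A]\le C_1$ for an absolute constant $C_1$. By the Cauchy–Schwarz inequality,

$$P_1(\mathcal G\cap\mathcal A)^2\le C_1P_0(\mathcal G\cap\mathcal A). \tag{11}$$

**The regret.** Take $\kappa=c_1/4$. Suppose first that $P_0(\mathcal G\cap\mathcal A)\ge c_1^2/(4C_1)$. Under $P_0$ we always have $T\le0$, so (2), (7) and (9) give

$$R\ge\big(\kappa c_1^2/(4C_1)-C\beta-o(1)\big)s\quad\text{at }\omega=0 .$$

Otherwise (11) gives $P_1(\mathcal G\cap\mathcal A)\le c_1/2$. Then (9) and (10) give $\mathrm E_1[T;\mathcal G^c]\ge c_1/2-\kappa-o(1)$. By (2) and (7), the average of $R$ over $\omega$ is at least $(c_1/4-C\beta-o(1))s$. A small fixed $\beta$ completes the proof in both cases. ∎

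## 5 LOWER BOUNDS FOR SIGMOIDAL UNITS

The preceding example uses the kinks of the units, and three additional units remove its effect. For an unfavorable input distribution, however, the exponent $2/3$ persists with analytic units and any number of additional ones. Two wells suffice to show this.

**Lemma 5** *Let $V=\{f\}$ and $W=\{f,g\}$ be wells with slacks at most $S$. Put $D=\|f-g\|^2$ and $s=\sqrt{D/t}$. If $S+\rho\le c_0s$ for a small enough constant $c_0$, then every criterion has $R\ge cs$ for one of the teachers*

$$m_\pm=m\pm\frac{g-f}{20\sqrt{tD}} .$$

*Proof.* The hypothesis gives $\sqrt{tD}\ge1/c_0$, so $|m_\pm|\le1$. Let $P$ and $P_\pm$ be the laws for $m$ and $m_\pm$. The Kullback–Leibler divergence between $P_\pm$ and $P$ is $1/800$, so their total variation distance is at most $1/40$.

Under $P$, the difference $\hat L(f)-\hat L(g)$ is the average of $t$ independent centered variables. Each has variance at least $4D$ and third absolute moment at most $CD$. By Lemma 3, the event $\mathcal A=\{v(\hat g)=g\}$ occurs on $\Omega$ whenever this average exceeds $Cc_0s$. The Berry–Esseen theorem gives $P(\mathcal A)\ge2/5$ for small $c_0$.

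Under $P_\pm$ we have $L(f)-L(g)=\pm s/10$. By Lemma 3 and (2), the two regrets add up to at least

$$\frac s{10}\big[P_-(\mathcal A\cap\mathcal G)+P_+(\mathcal A\setminus\mathcal G)\big]-Cc_0s\ge\frac s{10}\Big(\frac25-\frac1{20}\Big)-Cc_0s .\qquad∎$$

Now let $\sigma=\tanh$ and $n=k+K\ge3$. With $a_i=2^{-i-1}$, put

$$f=-\sum_{i\le k}a_i\tanh x_i,\qquad g=\sum_{i>k}a_i\tanh x_i,\qquad \Phi=g-f .$$

Here $x_i$ denotes the $i$-th coordinate. The coefficients satisfy

$$\sum_i\epsilon_ia_i\ne0\quad\text{for every nonzero }\epsilon\in\{0,\pm1\}^n. \tag{12}$$

We shall place most of the inputs on the hypersurface $\Sigma=\{x\in(-1,1)^n:\Phi(x)=0\}$, where $f$ and $g$ agree. We need to know that this creates no other identity among the units.

A *generalized network* on real affine functions $\ell_1,\dots,\ell_J$ is a finite sum $F=\sum_\gamma x^\gamma A_\gamma(x)$ over multi-indices $\gamma$. Each $A_\gamma$ is a linear combination of derivatives $\tanh^{(q)}(\ell_j)$, with $q\ge1$ whenever $\gamma\ne0$. Comparison of poles is a familiar tool for such functions on open sets (see Fefferman [1994], Bioli et al. [2026]). The next lemma carries it out on $\Sigma$.

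**Lemma 6** *A generalized network that vanishes on $\Sigma$ is a constant multiple of $\Phi$.*

*Proof.* **Continuation.** Let $\Sigma_{\mathbf C}$ be the complex manifold of points $x\in\mathbf C^n$ with all $\cosh x_i\ne0$ and $\Phi(x)=0$. The map $T_i=\tanh x_i$ makes it a covering, with group $\pi\mathrm i\mathbf Z^n$, of the connected set

$$\Big\{T:\sum a_iT_i=0,\ \text{all }T_i\ne\pm1\Big\}.$$

Since $n\ge3$, the removed hyperplanes are distinct. A small loop around a generic point of $T_i=1$ changes $x_i$ by $\pm\pi\mathrm i$ and returns the other coordinates to their values. Hence $\Sigma_{\mathbf C}$ is connected.

A generalized network becomes entire after multiplication by a power of $\prod\cosh\ell_j$. If it vanishes on $\Sigma$, it therefore vanishes on the dense subset of $\Sigma_{\mathbf C}$ where this product is nonzero.

**Sums without polynomial factors.** Let $A$ be a linear combination of the $\tanh^{(q)}(\ell_j)$ that vanishes on $\Sigma$. Collecting like terms, write

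$$A=\text{const}+\sum_pH_p(w_p\cdot x).$$

Here the $w_p$ are pairwise nonparallel, and each $H_p(z)$ is a nontrivial combination of distinct terms $\tanh^{(q)}(\lambda z+b)$ with $\lambda>0$. Each $H_p$ has a nonreal pole. Indeed, take a term with the largest $\lambda$. The point $(\pi\mathrm i/2-b)/\lambda$ is a pole only of terms with the same $(\lambda,b)$, and their poles have different orders.

Suppose that some $w_p=(w^1,\dots,w^n)$ has two nonzero coordinates, labeled $1$ and $2$. Let $\zeta$ be a nonreal pole of $H_p$, and put

$$Z=\Sigma_{\mathbf C}\cap\{w_p\cdot x=\zeta\}.$$

We first show that $Z$ is nonempty. Set $x_1=sw^2+z$, $x_2=-sw^1$ and $x_i=0$ for $i\ge4$. As $s\to+\infty$, the quantity

$$-(a_1\tanh x_1+a_2\tanh x_2)/a_3$$

converges, locally uniformly in $z\in\mathbf C$, to a constant. This constant differs from $\pm1$ by (12). A local inverse of $\tanh$ thus gives a holomorphic $x_3(z)$, converging to a constant, for which $x\in\Sigma_{\mathbf C}$. Then $w_p\cdot x$ converges to $w^1z+\text{const}$. By Rouché's theorem it takes the value $\zeta$ for large $s$.

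So $Z$ is a nonempty hypersurface of $\Sigma_{\mathbf C}$. Take a connected smooth piece $Z'$ of dimension $n-2\ge1$. If $w_{p'}\cdot x$ were constant on $Z'$ for some $p'\ne p$, then $Z'$ would be open in an affine space with real directions. This would give $\Phi(x+s\xi)\equiv0$ for some real $\xi\ne0$. But the limits as $s\to\pm\infty$ differ by $2\sum a_i\,\mathrm{sgn}\,\xi_i$, which is nonzero by (12).

Hence at some point of $Z'$ only $H_p$ has a pole. This contradicts the vanishing of $A$ on a dense subset of $\Sigma_{\mathbf C}$.

It follows that $A=\text{const}+\sum_iH_i(x_i)$, where now some $H_i$ may be zero. On $\Sigma$ the gradient of $A$ is parallel to that of $\Phi$, so $H_i'(x_i)\cosh^2x_i/a_i$ is the same for all $i$. Any two coordinates vary independently on $\Sigma$ near $0$, so this common value is constant. Thus $A$ is a multiple of $\Phi$. If only derivatives with $q\ge1$ occur, $A$ has equal limits at the two ends of a generic line. By (12), the multiple is then zero.

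**Polynomial factors.** Let $F=\sum x^\gamma A_\gamma$ vanish on $\Sigma$, and let $d$ be the largest $|\gamma|$ that occurs. Fix $x\in\Sigma$ and $\xi\in\mathbf Z^n$. Dirichlet's simultaneous approximation theorem gives integers $l\to\infty$ with $l\,\nabla\ell_j\cdot\xi\to0$ modulo $1$ for every $j$. Along these integers,

$$0=\frac{F(x+\pi\mathrm il\xi)}{(\pi\mathrm il)^d}\longrightarrow\sum_{|\gamma|=d}\xi^\gamma A_\gamma(x).$$

As $\xi$ is arbitrary, each $A_\gamma$ with $|\gamma|=d$ vanishes on $\Sigma$. If $d\ge1$, it vanishes identically by the preceding step. By induction $F=A_0$, which is a multiple of $\Phi$. ∎

Let $r_0$ be the normalized area measure on $\Sigma$, and let $r_1$ be uniform on the cube. Denote their $L^2$ norms by $\|\cdot\|_0$ and $\|\cdot\|_1$. The next lemma is a quantitative form of Lemma 6, valid even when units merge or vanish.

**Lemma 7** *For every $u\in M_K$ there is $v\in\{f,g\}$ with $\|u-v\|_1\le C\|u-v\|_0$. If $u\in M_k$, one can take $v=f$.*

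*Proof.* We begin with a count of poles. If a generalized network equals $\sum c_i\tanh x_i$ and $c_i\ne0$, it has a pole along $x_i=\pi\mathrm i/2$. Then some $\ell_j$ is a nonconstant function of $x_i$ alone. Thus $J$ is at least the number of nonzero $c_i$.

We also use the curve selection lemma (Łojasiewicz [1965]): every point in the closure of a semianalytic set is the value at $s=0$ of an analytic curve that lies in the set for small $s>0$.

Suppose that the first claim fails, and write $u_\theta$ for the network with parameter $\theta$. Consider the semianalytic set of pairs $(\theta,\epsilon)$, with $\theta$ in the parameter box, such that

$$\|u_\theta-v\|_0^2<\epsilon\|u_\theta-v\|_1^2\quad\text{for both }v=f,g. \tag{13}$$

By compactness its closure contains a point $(\theta_0,0)$. Take a curve $(\theta(s),\epsilon(s))$ from this point. The function $u_{\theta_0}-f$ vanishes on $\Sigma$, so Lemma 6 gives $u_{\theta_0}=(1-\lambda)f+\lambda g$ for some $\lambda$. The count of poles forces $\lambda\in\{0,1\}$. Hence $v=u_{\theta_0}$ is $f$ or $g$.

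By (13), $u_{\theta(s)}\ne v$ for small $s>0$. Therefore

$$u_{\theta(s)}-v=s^jF+O(s^{j+1})$$

uniformly on the cube, for some $j\ge1$ and $F\not\equiv0$. By the chain rule, $F$ is a generalized network on the $K$ affine functions of $\theta_0$. Dividing (13) by $s^{2j}$ and letting $s\to0$ gives $\|F\|_0=0$. So $F$ is a nonzero multiple of $\Phi$. This requires $k+K$ affine functions, a contradiction.

For $M_k$, impose (13) only for $v=f$. The count of poles now forces $\lambda=0$, and the rest is unchanged. ∎

**Theorem 3** *Let $\sigma=\tanh$, $1\le k<K$ and $n=k+K$. For each large $t$ there are an input distribution and two teachers in $M_{k+K}$ such that every training procedure and criterion of Definition 1 have $R\ge ct^{-2/3}$ for one of the teachers.*

*Proof.* Take $r=(1-h)r_0+hr_1$ with $h\le1/2$, and $m=(f+g)/2$. Given $u$, choose $v$ by Lemma 7. Since $\Phi$ vanishes on $\Sigma$,

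$$|\langle\Phi,u-v\rangle|\le h\|\Phi\|_1\|u-v\|_1\le Ch\|u-v\| .$$

Consequently

$$\|m-u\|^2-\|m-v\|^2=\|u-v\|^2\pm\langle\Phi,u-v\rangle\ge\tfrac12\|u-v\|^2-Ch^2 .$$

Thus $f$ and $g$ are wells with $S=Ch^2$ and $D=h\|\Phi\|_1^2$. Lemma 5 applies with $h=\beta t^{-1/3}$ for a small constant $\beta$. ∎

## 6 AN APPLICATION TO THE NETWORK INFORMATION CRITERION

NIC is a criterion of the form in Theorem 1, with $\Pi$ the difference of the two penalties $t^{-1}\mathrm{tr}\,\tilde G\tilde Q^{-1}$. Truncate this difference from above at $\rho$, and set it to zero when it is undefined. By (4), the resulting criterion attains every upper bound in the table of Section 1. In the cases of Theorem 2, no refined penalty, resampling plan or cross-validation scheme improves its worst-case regret by more than a constant factor.

The rule that always chooses $\hat g$ is also covered by Theorem 1. In the cases of Theorem 2 we therefore obtain

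$$\sup\big(\mathrm EL(\hat g)-\mathrm EL(\hat f)\big)\asymp\rho^\alpha,$$

where the supremum is over output laws satisfying (1). This is the exact order by which the learning curve of the wider network can lie above that of the narrower one.

The gain over $1/\sqrt t$ comes from the freedom to add a unit, and inclusion alone does not give it. To see this, compare a single rectified unit on two inputs with its submodel whose second input weight is zero. The proofs of Lemmas 3 and 5 apply unchanged to this pair. Let $r$ be uniform on $(0,0),(1,0),(0,1)$, and put

$$f=\tfrac12(x_1)_+,\qquad g=-\tfrac12(x_2)_+,\qquad m=f+g .$$

A single unit $u$ has constant sign. The left side of (5) is at least $\|u-f\|^2$ if $u\ge0$, and at least $\|u-g\|^2$ if $u\le0$. In the submodel $u(0,0)=u(0,1)$, so $\|u-g\|\ge c\|u-f\|$. Thus $f$ and $g$ are wells with no slack, and Lemma 5 gives $R\ge c/\sqrt t$. Deciding on one weight can be as costly as choosing between unrelated predictors.

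## 7 CONCLUSIONS

For networks with one hidden layer and bounded weights, the hierarchy of hidden units cancels enough of the training fluctuation to give regret $O((\log t/t)^{2/3})$ under squared error. This order cannot be improved in general. With rectified units, one uniform input and $K\ge5$, a second additional unit improves the exponent to exactly $4/5$, and a third gives regret $O(\log t/t)$.

As in the classical bound for unrelated predictors, the unfavorable distributions vary with $t$. The results therefore limit the uniform validity of any criterion, and they do not contradict expansions at a fixed regular distribution. The logarithmic gap for tanh units and the dependence of the constants on the widths remain open.
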